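# A Short Proof of the $\widetilde O(1/n)$ Convergence Rate for Stochastic AUC Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits FSAUC, the one-pass algorithm of Liu, Zhang, Chen, Wang and Yang for maximizing AUC (area under the ROC curve) with the square loss. Their main theorem states that its error after $n$ samples is $\widetilde O(\ln(1/\delta)/n)$ with probability $1-\delta$, without strong convexity or a low-noise condition. We give a short, self-contained proof for the same algorithm and parameters, with no additional assumption. The key observation is that the shrinking primal and dual balls need not be shown to contain the optimal solutions. The proof applies a concentration inequality to one martingale per stage, uses quadratic growth at a single point, and establishes quadratic growth by checking finitely many vertices.

## 1. Introduction

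The AUC of a score function measures how often it ranks a positive example above a negative one. Its surrogate losses therefore involve pairs of examples, whereas a streaming algorithm sees one example at a time. For the square loss, Ying et al. (2016) resolved this mismatch with a saddle point formulation and obtained an $\widetilde O(1/\sqrt n)$ rate. Liu et al. (2018a) improved the rate to $\widetilde O(1/n)$ with FSAUC, which restarts a primal-dual stochastic gradient method in shrinking balls.

Their analysis is organized around keeping the solutions inside these balls. Its one-stage lemma assumes that the primal ball contains a minimizer, and the dual radius is calibrated so that the dual ball contains a best response. The error is split into five terms, which are bounded using an auxiliary sequence of projected iterates and three separate concentration estimates. One of these estimates and the multi-stage argument are deferred to a supplement. A quadratic growth lemma is also needed.

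We show that neither containment has to be maintained. Missing the dual best response by $\epsilon$ costs only $O(\epsilon^2)$, which is already of the desired order. If the primal ball loses the minimizers, then quadratic growth forces its radius to be $O(\epsilon)$, and the remaining stages do little harm. Here $\epsilon\approx n^{-1/2}$ is the statistical accuracy of one stage. Our contributions are the following.

- We prove a one-stage inequality that holds wherever the minimizers lie. It needs no auxiliary iterates and no calibration of the dual radius against a concentration bound.
- We deduce the full theorem in a few lines by examining the last ball that contains a minimizer. We also prove the required growth property directly, so the only external tool is Azuma's inequality for vectors.

## 2. Related Work

The closest work is Liu et al. (2018a), to whom the algorithm and the theorem are due. Our comparisons refer to their main text, as their supplement was not available to us. We know of no other proof for FSAUC. Other fast rates concern different algorithms that need more information. Natole et al. (2018) use strong convexity and known class means. Yan et al. (2019) restart the dual variable at an exact best response, which here would require the true class means. Lei & Ying (2021) give a single-loop method whose fast rate uses step sizes that depend on the growth constant.

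Several ingredients below are classical. The projected gradient inequality and its use for saddle points can be found in Nemirovski et al. (2009). The treatment of the estimated class ratio follows Ying et al. (2016). Quadratic growth of convex quadratics on polyhedra is known, and is usually derived from the error bound of Hoffman (1952); see Li (1995) and Necoara et al. (2019). We use the same reduction to affine residuals, followed by a vertex argument that may well be folklore.

The halving schedule is due to Juditsky & Nesterov (2014), and Liu et al. (2018b) extended it to error bound conditions. From this line of work we take the ideas of comparing with the best point of the current ball and of splitting the stages at a critical index. Our argument differs from the earlier analyses in three ways: (i) the critical index is read off the sample path, instead of being computed from the growth constant and justified by induction; (ii) the dual ball may miss the best response; (iii) one martingale per stage controls all the randomness, uniformly over comparison points.

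## 3. Algorithm and Main Result

### 3.1. Preliminaries and Notations

Samples $\mathbf z=(\mathbf x,y)\in\mathbb R^d\times\{1,-1\}$ are drawn independently from a distribution $\mathcal P$ with $\|\mathbf x\|\le\kappa$, where $\|\cdot\|$ is the Euclidean norm. Put
$$p=\Pr(y=1)\in(0,1),\quad q=p(1-p),\quad \rho=\min(p,1-p),\quad \mu_\pm=\mathbb E[\mathbf x\mid y=\pm1].$$
We write $\mathcal B(x,r)$ for a closed ball and $\Pi$ for Euclidean projection. The loss to be minimized over $\|\mathbf w\|_1\le R$ is
$$L(\mathbf w)=\mathbb E\big[(1-\mathbf w^\top(\mathbf x-\mathbf x'))^2\mid y=1,\ y'=-1\big].$$

Write $\mathbf v=(\mathbf w,a,b)$ and $\mathbf u=(\mathbf v,\alpha)$, with domains
$$\Omega_1=\{\mathbf v:\|\mathbf w\|_1\le R,\ |a|\le R\kappa,\ |b|\le R\kappa\},\qquad \Omega_2=[-2R\kappa,2R\kappa].$$
For $s\in[0,1]$, define
$$\begin{aligned}F_s(\mathbf u;\mathbf z)={}&(1-s)\big[(\mathbf w^\top\mathbf x-a)^2-2(1+\alpha)\mathbf w^\top\mathbf x\big]\mathbb I_{[y=1]}\\&+s\big[(\mathbf w^\top\mathbf x-b)^2+2(1+\alpha)\mathbf w^\top\mathbf x\big]\mathbb I_{[y=-1]}-s(1-s)\alpha^2 .\end{aligned}$$
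The saddle function of Ying et al. (2016) is $f(\mathbf v,\alpha)=\mathbb E F_p(\mathbf u;\mathbf z)$.

Let $A=(\mu_--\mu_+,0,0)$, and let $\sigma^2(\mathbf w)$ be the sum of the two class-conditional variances of $\mathbf w^\top\mathbf x$. Taking expectations gives $L(\mathbf w)=\sigma^2(\mathbf w)+(1+A^\top\mathbf v)^2$ and
$$f(\mathbf v,\alpha)=q\big[\sigma^2(\mathbf w)+(a-\mathbf w^\top\mu_+)^2+(b-\mathbf w^\top\mu_-)^2+2(1+\alpha)A^\top\mathbf v-\alpha^2\big].$$
Thus $f$ is convex in $\mathbf v$ and concave in $\alpha$. Completing the square yields
$$f(\mathbf v,\alpha)=\Phi(\mathbf v)-q(\alpha-A^\top\mathbf v)^2,\tag{1}$$
where $\Phi$ is the convex quadratic
$$\Phi(\mathbf v)=q\big[L(\mathbf w)-1+(a-\mathbf w^\top\mu_+)^2+(b-\mathbf w^\top\mu_-)^2\big].\tag{2}$$
We have $\|A\|\le2\kappa$, and $A^\top\mathbf v\in\Omega_2$ for $\mathbf v\in\Omega_1$. Hence $\Phi=\max_{\alpha\in\Omega_2}f(\cdot,\alpha)$ on $\Omega_1$.

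Throughout, a *constant* depends only on $\mathcal P,\kappa,R$ and the parameter $G$ below, and never on $n$, $\delta$ or the stage. We write $X\lesssim Y$ if $X\le CY$ for a positive constant $C$, and $X\asymp Y$ if also $Y\lesssim X$.

Finally, let $g_s(\mathbf u;\mathbf z)=(\nabla_{\mathbf v}F_s,-\partial_\alpha F_s)$ and $g(\mathbf u)=\mathbb E g_p(\mathbf u;\mathbf z)=(\nabla_{\mathbf v}f,-\partial_\alpha f)$. For each label, $g_s(\mathbf u;\mathbf z)$ is polynomial in $(s,\mathbf u,\mathbf x)$. So, uniformly over $s\in[0,1]$, $\mathbf u\in\Omega_1\times\Omega_2$ and $\|\mathbf x\|\le\kappa$,
$$\|g_s(\mathbf u;\mathbf z)\|\lesssim1,\qquad\|g_s(\mathbf u;\mathbf z)-g_p(\mathbf u;\mathbf z)\|\lesssim|s-p|.\tag{3}$$

### 3.2. Algorithm and its Convergence

Algorithm 1 is FSAUC with its subroutines written out. The quantities $n_0,R_{k-1},D_{k-1},\beta_{k-1}$ of Liu et al. (2018a) appear here as $T,r_k,D_k,1+8\kappa^2+\theta_k^2$. They take $G$ to be a gradient bound, but any fixed $G>0$ will do.

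---

**Algorithm 1** FSAUC (Liu et al., 2018a)

Set $m=\lfloor\frac12\log_2\frac{2n}{\log_2n}\rfloor-1$, $T=\lfloor n/m\rfloor$, $\lambda=\ln(12/\delta)$, $\widehat{\mathbf v}_0=0$ and $\widehat\alpha_0=\theta_1=0$. For $k=1,\dots,m$:

1. Set
$$r_k=2^{2-k}R\sqrt{1+2\kappa^2},\qquad D_k=2\sqrt2\kappa r_k+\frac{\theta_kR}{\sqrt T},\qquad\eta_k=\frac{r_k\sqrt{1+8\kappa^2+\theta_k^2}}{G\sqrt{3T}}.$$
2. Let $V_k=\Omega_1\cap\mathcal B(\widehat{\mathbf v}_{k-1},r_k)$, $J_k=\Omega_2\cap\mathcal B(\widehat\alpha_{k-1},D_k)$ and $\mathbf u_1=(\widehat{\mathbf v}_{k-1},\widehat\alpha_{k-1})$.
3. For $t=1,\dots,T$, draw a fresh sample $\mathbf z_t$, let $\widehat p_t$ be the fraction of positives among $\mathbf z_1,\dots,\mathbf z_t$, and set
$$\widehat g_t=g_{\widehat p_t}(\mathbf u_t;\mathbf z_t),\qquad\mathbf u_{t+1}=\Pi_{V_k\times J_k}(\mathbf u_t-\eta_k\widehat g_t).$$
4. Set $\widehat{\mathbf v}_k=\frac1T\sum_{t=1}^T\mathbf v_t$ and $\xi_k=\min(\widehat p_T,1-\widehat p_T)-\sqrt{2\lambda/T}$. If $k=m$ or $\xi_k\le0$, return $\widehat{\mathbf v}=\widehat{\mathbf v}_k$.
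5. With $\widehat\mu_\pm$ the empirical class means of this stage, set
$$\widehat\alpha_k=(\widehat\mu_--\widehat\mu_+)^\top\widehat{\mathbf w}_k,\qquad\theta_{k+1}=\frac{4\sqrt2\kappa(1+2\kappa)(2+\sqrt{2\lambda})}{\sqrt{\xi_k}}.$$

---

The original formulas are undefined when $\xi_k\le0$, so we stop in that case. Section 4.3 shows that nothing depends on this convention. Note that $\widehat{\mathbf v}_k\in\Omega_1$ and $\widehat\alpha_k\in\Omega_2$, so each stage starts inside its own domain.

**Theorem 1.** *There is a constant $C$ such that, for every $n>100$ and $\delta\in(0,1)$, the output of FSAUC satisfies, with probability at least $1-\delta$,*
$$\max_{\alpha\in\Omega_2}f(\widehat{\mathbf v},\alpha)-\min_{\mathbf v\in\Omega_1}\max_{\alpha\in\Omega_2}f(\mathbf v,\alpha)\le C\,\frac{(\ln n)^2\ln(2n/\delta)}{n}.$$

**Remark:** The bound is linear in $\ln(1/\delta)$, so it is the $\widetilde O(\ln(1/\delta)/n)$ bound of Liu et al. (2018a, Theorem 1). Their statement also assumes $n>32m\lambda/\rho^2$. In both statements the constant depends on the problem.

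**Corollary 1.** *On the same event, $L(\widehat{\mathbf w})-\min_{\|\mathbf w\|_1\le R}L(\mathbf w)$ obeys the same bound with $C/q$ in place of $C$.*

This follows from (2), because $(\mathbf w,\mathbf w^\top\mu_+,\mathbf w^\top\mu_-)\in\Omega_1$ whenever $\|\mathbf w\|_1\le R$.

## 4. Convergence Analysis

We use the notation
$$\ell=\ln(2n/\delta),\qquad\epsilon=\sqrt{\ell/T},\qquad\Delta(\mathbf v)=\Phi(\mathbf v)-\min_{\Omega_1}\Phi,\qquad S=\operatorname*{arg\,min}_{\Omega_1}\Phi.$$
For $n>100$, the definition of $m$ gives $m\ge1$ and $\frac{n}{8\log_2n}<4^m\le\frac{n}{2\log_2n}$. Consequently,
$$m\asymp\ln n,\qquad T\asymp\frac n{\ln n},\qquad r_k\ge r_m\asymp\frac1{\sqrt T}.\tag{4}$$

The first lemma says that each stage nearly minimizes $\Phi$ over its own ball.

**Lemma 1.** *There is a constant $\epsilon_0>0$ such that, if $\epsilon\le\epsilon_0$, then with probability at least $1-\delta$ all $m$ stages are run and*
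$$\Phi(\widehat{\mathbf v}_k)-\min_{V_k}\Phi\lesssim\epsilon(r_k+\epsilon),\qquad k=1,\dots,m.$$

**Remark:** The lemma does not require $V_k$ to meet $S$. Keeping the term $\epsilon^2$ separate from $\epsilon r_k$ is what gives the first power of $\ln(1/\delta)$ in the theorem.

The second lemma is the quadratic growth property.

**Lemma 2.** *For all $\mathbf v\in\Omega_1$, we have $\operatorname{dist}(\mathbf v,S)^2\lesssim\Delta(\mathbf v)$.*

### 4.1. Proof of Lemma 1

We use Azuma's inequality in the following form (Pinelis, 1994, Theorem 3.5). *If $X_1,\dots,X_t$ are martingale differences in a Euclidean space with $\|X_i\|\le B$, then for every $\tau>0$,*
$$\Pr\big(\|X_1+\dots+X_t\|>B\sqrt{2t\tau}\big)\le2e^{-\tau}.$$

**Step 1: the good event.** In stage $k$, put $e_t=g(\mathbf u_t)-g_p(\mathbf u_t;\mathbf z_t)$ and
$$X_t=\Big(\mathbb I_{[y_t=1]}-p,\ \ \mathbb I_{[y_t=1]}(\mathbf x_t-\mu_+),\ \ \mathbb I_{[y_t=-1]}(\mathbf x_t-\mu_-),\ \ e_t,\ \ \frac{\langle e_t,\mathbf u_t-\mathbf u_1\rangle}{r_k+D_k}\Big).$$
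Set $X_t=0$ if the stage is not reached. The samples preceding $\mathbf z_t$ determine $\mathbf u_t$, $\mathbf u_1$ and $D_k$, so the $X_t$ are martingale differences. By (3), $\|X_t\|\lesssim1$. Take $\tau=\ell$ and a union bound over the at most $n$ pairs $(k,t)$. With probability at least $1-\delta$,
$$\|X_1+\dots+X_t\|\lesssim\sqrt{t\ell}\qquad\text{in every stage and for every }t\le T.\tag{5}$$
The rest of the proof is deterministic and assumes (5).

The first block of (5) gives $|\widehat p_t-p|\lesssim\sqrt{\ell/t}$. Since $\lambda\le\ell$, we get $\xi_k\ge\rho-O(\epsilon)\ge\rho/2$ for a small enough constant $\epsilon_0$. Hence all stages are run, $\theta_k\lesssim\sqrt\ell$, and each class occurs at least $\rho T/2$ times in each stage. Dividing the second and third blocks at $t=T$ by the class counts gives $\|\widehat\mu_\pm-\mu_\pm\|\lesssim\epsilon$.

Now fix a stage and drop the index $k$ from $r,D,\eta,V,J$. The preceding estimates give
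$$2\kappa r\le D\lesssim r+\epsilon,\qquad\frac r{\sqrt T}\lesssim\eta\lesssim r\epsilon,\qquad|\alpha_1-A^\top\mathbf v_1|\lesssim\epsilon.\tag{6}$$
In the first stage, the last quantity is zero.

**Step 2: comparison with any point of the domain.** Let $\mathbf u=(\mathbf v,\alpha)\in V\times J$. Projection is nonexpansive, so
$$2\eta\langle\widehat g_t,\mathbf u_t-\mathbf u\rangle\le\|\mathbf u_t-\mathbf u\|^2-\|\mathbf u_{t+1}-\mathbf u\|^2+\eta^2\|\widehat g_t\|^2.$$
Summing over $t$ and using (3) and (6), we obtain
$$\frac1T\sum_t\langle\widehat g_t,\mathbf u_t-\mathbf u\rangle\lesssim\frac{(r+\epsilon)^2}{r\sqrt T}+r\epsilon\lesssim\epsilon(r+\epsilon).\tag{7}$$
The last step uses $1/\sqrt T\le\epsilon$ and, from (4), $r\sqrt T\gtrsim1$.

To replace $\widehat g_t$ by $g(\mathbf u_t)$, write
$$\begin{aligned}\sum_t\langle g(\mathbf u_t)-\widehat g_t,\mathbf u_t-\mathbf u\rangle={}&\sum_t\langle e_t,\mathbf u_t-\mathbf u_1\rangle+\Big\langle\sum_te_t,\ \mathbf u_1-\mathbf u\Big\rangle\\&+\sum_t\langle g_p(\mathbf u_t;\mathbf z_t)-\widehat g_t,\mathbf u_t-\mathbf u\rangle.\end{aligned}$$
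Each term on the right is $\lesssim(r+D)\sqrt{T\ell}\lesssim T\epsilon(r+\epsilon)$. For the first two this is (5). For the third it follows from (3) and $\sum_{t\le T}\sqrt{\ell/t}\le2\sqrt{T\ell}$. So (7) also holds with $g(\mathbf u_t)$ in place of $\widehat g_t$.

Since $f$ is convex-concave and $f(\mathbf v,\cdot)\le\Phi(\mathbf v)$,
$$f(\mathbf v_t,\alpha)-\Phi(\mathbf v)\le f(\mathbf v_t,\alpha)-f(\mathbf v,\alpha_t)\le\langle g(\mathbf u_t),\mathbf u_t-\mathbf u\rangle.$$
Averaging and applying Jensen's inequality gives
$$f(\widehat{\mathbf v}_k,\alpha)-\Phi(\mathbf v)\lesssim\epsilon(r+\epsilon)\qquad\text{for all }(\mathbf v,\alpha)\in V\times J.\tag{8}$$

**Step 3: an approximate best response.** Choose
$$\alpha=\Pi_{\Omega_2}\big(\alpha_1+A^\top(\widehat{\mathbf v}_k-\mathbf v_1)\big).$$
Both $\alpha_1$ and $A^\top\widehat{\mathbf v}_k$ lie in $\Omega_2$, so nonexpansiveness and (6) give
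$$|\alpha-\alpha_1|\le2\kappa r\le D,\qquad|\alpha-A^\top\widehat{\mathbf v}_k|\le|\alpha_1-A^\top\mathbf v_1|\lesssim\epsilon.$$
The first bound shows that $\alpha\in J$. The second, with (1), shows that $\Phi(\widehat{\mathbf v}_k)-f(\widehat{\mathbf v}_k,\alpha)\lesssim\epsilon^2$. Adding this to (8), with $\mathbf v$ a minimizer of $\Phi$ on $V$, proves the lemma. ∎

### 4.2. Proof of Lemma 2

Fix $\mathbf v_*\in S$. Expanding the convex quadratic $\Phi$ at $\mathbf v_*$ gives
$$\Delta=h_0+h_1^2+\dots+h_N^2,$$
where every $h_i$ is affine, and $h_0(\mathbf v)=\nabla\Phi(\mathbf v_*)^\top(\mathbf v-\mathbf v_*)$ is nonnegative on $\Omega_1$ by optimality. Put $\psi=\sum_{i=0}^N|h_i|$. Every zero of $\psi$ in $\Omega_1$ belongs to $S$.

The conditions $h_i\ge0$ or $h_i\le0$ cut the polytope $\Omega_1$ into finitely many polytopes, on each of which $\psi$ is affine. These pieces have finitely many vertices, so some constant $K$ satisfies $\operatorname{dist}(\cdot,S)\le K\psi$ at all of them. Since $S$ is convex, the function $\operatorname{dist}(\cdot,S)-K\psi$ is convex on each piece. The inequality therefore holds throughout $\Omega_1$.

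By Cauchy–Schwarz, and because $h_0$ is nonnegative and bounded on $\Omega_1$,
$$\operatorname{dist}(\cdot,S)^2\lesssim h_0^2+h_1^2+\dots+h_N^2\lesssim\Delta.\qquad∎$$

### 4.3. Proof of Theorem 1

By (4), it suffices to prove $\Delta(\widehat{\mathbf v})\lesssim m\epsilon^2$. If $\epsilon>\epsilon_0$, this holds because $\Delta$ is bounded on $\Omega_1$. Otherwise, work on the event of Lemma 1.

Let $j$ be the last stage for which $V_j$ meets $S$. It exists because $V_1=\Omega_1$. Lemma 1 gives
$$\Delta(\widehat{\mathbf v}_j)\lesssim\epsilon(r_j+\epsilon).$$

We claim that $r_j\lesssim\epsilon$. If $j=m$, this follows from (4). If $j<m$, then $V_{j+1}$ misses $S$, so Lemma 2 gives
$$(r_j/2)^2<\operatorname{dist}(\widehat{\mathbf v}_j,S)^2\lesssim\epsilon(r_j+\epsilon),$$
which implies the claim.

Thus $\Delta(\widehat{\mathbf v}_j)\lesssim\epsilon^2$. For $k>j$ we have $\widehat{\mathbf v}_{k-1}\in V_k$ and $r_k\le r_j$, so Lemma 1 gives $\Phi(\widehat{\mathbf v}_k)-\Phi(\widehat{\mathbf v}_{k-1})\lesssim\epsilon^2$. Summing these bounds yields
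$$\Delta(\widehat{\mathbf v}_m)\lesssim(m-j+1)\epsilon^2\le m\epsilon^2.\qquad∎$$

**Remark:** The proof gives slightly more than was stated. Since $2^{m-j}=r_j/r_m\lesssim\sqrt\ell$, one factor $\ln n$ in Theorem 1 can be replaced by $\ln\ell$. Also, $D_k$ and $\eta_k$ enter only through (6). The theorem therefore remains true with $\theta_k\equiv0$, that is, without the data-dependent corrections to the dual radius and the step size.

**Remark:** Under the original condition $n>32m\lambda/\rho^2$, the theorem holds even if stopping early counts as a failure. For $\epsilon\le\epsilon_0$ this is part of Lemma 1. For $\epsilon>\epsilon_0$, stopping early is the only possible failure, and its probability is bounded as follows.

The condition gives $T\ge31\lambda/\rho^2$, so $\xi_k\le0$ forces a class frequency below $\rho/2$. By the Chernoff bound $\Pr(\mathrm{Bin}(T,s)\le sT/2)\le e^{-sT/8}$, this happens in some stage with probability at most $2me^{-\rho T/8}$. We have $\rho T\ge62\lambda$, and $T\ge4^m$ gives $\rho T\ge\sqrt{31\lambda T}\ge16m$. The probability is therefore at most $2me^{-m-\lambda}<\delta$.

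## 5. Conclusion

We have given a short proof that FSAUC converges at the rate $\widetilde O(\ln(1/\delta)/n)$. Each stage nearly minimizes the primal objective over its own ball, and the last ball containing a minimizer has radius at most of the order of the statistical error. The constant in the bound depends on the quadratic growth constant, whose existence we prove but whose size we do not estimate. An explicit estimate in terms of the class covariances would make the guarantee more informative.
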